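# How the generalized R-learner amplifies misspecification with multi-valued treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized R-learner fits the Conditional Average Treatment Effects (CATEs) of $K$ treatments jointly, so an error in the model for one treatment can reach the estimates of the others. We determine how large this error can become. Suppose that the $K+1$ levels are equally frequent and that every propensity is at least $\kappa/(K+1)$. If the CATE model is piecewise constant, the worst-case amplification is bounded uniformly in $K$, and we find its exact order. For every other linear model with an intercept and a bounded basis, it is $K^{1/2-\Theta(\sqrt\kappa)}$ for small fixed $\kappa$, and it becomes exponential in $K$ as overlap weakens. This bias persists with infinite data and exact nuisance components. The same dichotomy governs all estimators. Keeping the amplification below $M$ inflates the efficient variance, in the worst case, by a factor of exact order $1+1/(\kappa M^2)$ for piecewise constant models and $1+1/(\kappa\log^2M)$ for all the others.

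## 1. Introduction

When a treatment has many levels, two of them may seldom be given to similar units. They can still be compared through a third level that overlaps with both, or through a longer chain. Such indirect comparisons reduce variance, but they rely on the effect model at every link of the chain.

Acharki et al. (2023) compare meta-learners for multi-valued treatments in terms of the number of treatments $K$ and the propensity lower bound $r_{\min}$. Their error analysis covers the T-, M-, DR- and X-learners. It leaves out the generalized R-learner, which they solve over the span of given basis functions and whose listed advantage is that it accounts for interactions between treatments. This is the learner that makes full use of indirect comparisons.

We ask what these interactions cost. *If every CATE is within $\delta$ of the model, how far from the truth can the generalized R-learner be, as a function of $K$ and $r_{\min}$?* For pseudo-outcome learners with exact nuisance components, the limiting error is of order $\delta$ for every $K$. For the R-learner, the answer depends on whether the model is piecewise constant.

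**Contributions.** First, for every model that is not piecewise constant, we show that the worst-case amplification is $r_{\min}^{-1/2}K^{-\Theta(\sqrt\kappa)}$, where $\kappa=(K+1)r_{\min}$ (Theorem 5.1). It can thus approach $\sqrt K$ although every propensity is at least a fixed fraction of its value in a randomized trial. Piecewise constant models are the only exception (Theorem 5.2). Second, we determine up to constants the best compromise between variance and amplification that any estimator can guarantee (Theorem 5.4). Both lower bounds rest on a family of designs in which the error follows a Fibonacci recursion along a chain of treatments.

## 2. Related work

**Meta-learners and the R-learner.** The term meta-learner is due to Künzel et al. (2019). Nie and Wager (2021) build the R-learner on the decomposition of Robinson (1988). Kaddour et al. (2021) extend it to structured treatments, with rates under a correct model, and Zhang et al. (2022) extend it to continuous treatments. Carranza et al. (2023) bound misspecification as measured by the R-loss itself. We measure it on the CATEs.

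**Contamination and bounded heterogeneity.** The closest work is Goldsmith-Pinkham et al. (2024). They show that, in a constant-effects regression with several treatments, each coefficient is contaminated by the effects of the other treatments, and they give the contamination weights of a given design. Their model is the simplest piecewise constant one. To our knowledge, the worst case for richer models has not been studied. For a binary treatment, Kwon and Sun (2026) compute the bias-variance frontier of a given design under bounded heterogeneity. Like them, we use the duality of Donoho (1994). Our contribution is the order of the frontier over all multi-treatment designs.

**Networks and elliptic systems.** With constant effects, least squares on a comparison graph is an electrical network (Rücker, 2012; Jochmans and Weidner, 2019). Theorem 5.2 bounds the $\ell_1$ norm of an electrical flow, a quantity studied under other assumptions by Kelner and Maymounkov (2011) and Schild et al. (2018). A gap between scalar and vector-valued problems is known for elliptic regularity (De Giorgi, 1968) and for linear system solvers (Kyng and Zhang, 2017). We adapt ideas of Meyers (1963) and of Boccardo and Gallouët (1989), as well as the classical logarithmic cut-off.

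Section 3 gives the setting and Section 4 describes the learners. Section 5 states and discusses the results, Section 6 works out an example, and Section 7 concludes. The proofs are in the Appendix.

## 3. Problem setting

We observe $n$ independent copies of $(X,T,Y)$, with $T\in\{0,\dots,K\}$ and $Y=Y(T)$ square integrable. Put $N=K+1$. Let $r_t(x)=\mathbb P(T=t\mid X=x)$ be the Generalized Propensity Score (GPS), and let $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$, assumed bounded. The CATEs are $\tau_k=\mu_k-\mu_0$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb P_X)$.

**Assumption 3.1** (Unconfoundedness). For all $t$, $Y(t)$ is independent of $\mathbf 1\{T=t\}$ given $X$.

**Assumption 3.2** (Overlap and balance). For some $\kappa\in(0,1]$ and all $t,x$, we have $r_t(x)\ge r_{\min}=\kappa/N$ and $\mathbb P(T=t)=1/N$.

We call such a GPS a *design* and denote their set by $\mathcal R(K,\kappa)$. Equivalently, $r_t=\kappa/N+(1-\kappa)q_t$, where $q(x)$ is a probability vector and $\mathbb Eq_t=1/N$. A fraction $\kappa$ of the units is thus fully randomized. The preferential selection design of Acharki et al. (2023) has $\kappa=1/2$. Balance ensures that none of our results is caused by a rare treatment.

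**Assumption 3.3** (Model). The law of $X$ has no atoms. The model $V$ is spanned by bounded orthonormal functions $f=(f_0,\dots,f_{p-1})^\top$ with $f_0=1$. We put $B=\sup_x|f(x)|\ge1$.

We call $V$ a *partition model* if $f(X)$ almost surely takes only $p$ values. Then $V$ consists of all functions that are constant on the cells of a fixed partition. Constant effects and fixed trees are partition models. Linear functions of a covariate with at least three values are not.

The *misspecification level* is

$$\delta(\mu)=\inf\Big\{\max_t\|e_t\|_\infty:\ \mu_t=b+h_t+e_t,\ \ h_t\in V,\ \ b\text{ bounded}\Big\}.$$

The common baseline $b$ is arbitrary. Up to a factor 2, $\delta(\mu)$ is the largest uniform distance from a CATE to $V$. We use the population version of the error metric of Acharki et al. (2023):

$$\mathrm{PEHE}(\hat\tau_k)=\|\hat\tau_k-\tau_k\|,\qquad \mathrm{mPEHE}^2=\frac1K\sum_{k=1}^K\mathrm{PEHE}(\hat\tau_k)^2 .$$

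Positive constants $c,C$, and those implicit in $\asymp$ and $\Theta$, depend only on the law of $f(X)$ and on $B$.

## 4. Meta-learners under a misspecified model

### 4.1 Learners that fit one contrast at a time

With exact nuisance components, the M-, DR- and X-pseudo-outcomes have conditional mean $\tau_k$. Regressing them on $f$ estimates the orthogonal projection of $\tau_k$ on $V$, whose PEHE is at most $2\delta$.

The binary R-learner applied to levels $0$ and $k$ estimates the projection with weight $w=r_0r_k/(r_0+r_k)$. Since $w\ge r_{\min}/2$ and $\mathbb Ew\le1/(2N)$, its limiting PEHE is at most $2\delta/\sqrt\kappa$. Neither bound depends on $K$.

### 4.2 The generalized R-learner

Let $m(x)=\mathbb E[Y\mid X=x]$. The generalized R-learner minimizes, over $g_1,\dots,g_K\in V$, the empirical version of

$$\mathbb E\Big[Y-m(X)-\sum_{k=1}^K\big(\mathbf 1\{T=k\}-r_k(X)\big)g_k(X)\Big]^2. \tag{1}$$

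For a family $h=(h_0,\dots,h_K)$ of functions, write $h_T=h_T(X)$, $\bar h=N^{-1}\sum_th_t$ and $\|h\|_\infty=\max_t\|h_t\|_\infty$. Let $T'$ be a conditionally independent copy of $T$ given $X$, and define

$$Q(h,h')=\tfrac12\,\mathbb E\big[(h_T-h_{T'})(h'_T-h'_{T'})\big],\qquad Q(h)=Q(h,h)=\mathbb E\,\mathrm{Var}(h_T\mid X).$$

**Proposition 4.1.** With $g_0=0$, the loss (1) equals $Q(g-\mu)$ plus a constant. Moreover,

$$r_{\min}\sum_t\|h_t-\bar h\|^2\le Q(h)\le\mathbb E h_T^2. \tag{2}$$

Hence (1) has a unique minimizer $\tau^R$. The empirical minimizer with exact nuisance components converges to it almost surely.

Acharki et al. (2023) list non-identifiability as a drawback of this learner. Under overlap, the only ambiguity of the population loss is the common shift found by Zhang et al. (2022), and the constraint $g_0=0$ removes it. See also Newey and Stouli (2022). The issue that we study is stability.

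## 5. Theoretical analysis of the worst-case error

Define the *amplification factor*

$$\mathcal E^R(K,\kappa)=\sup\big\{\mathrm{mPEHE}(\tau^R):\ r\in\mathcal R(K,\kappa),\ \delta(\mu)\le1\big\}.$$

**Theorem 5.1.** Under Assumptions 3.1–3.3, suppose that $V$ is not a partition model. For all $K$ and $\kappa$ with $r_{\min}\ge e^{-K/5}$,

$$c\,r_{\min}^{-1/2}K^{-C\sqrt\kappa}\ \le\ \mathcal E^R(K,\kappa)\ \le\ 10\,r_{\min}^{-1/2}K^{-\sqrt\kappa/(8B)}.$$

The upper bound holds for every $V$ and every $r_{\min}$.

**Theorem 5.2.** Under Assumptions 3.1–3.3, suppose that $V$ is a partition model. For all $K$ and $\kappa$,

$$\mathcal E^R(K,\kappa)\asymp\min\Bigg\{K,\ \frac1\kappa,\ \sqrt{\frac{\log(2+K\sqrt\kappa)}{\kappa}}\Bigg\}.$$

For small fixed $\kappa$, Theorem 5.1 gives polynomial growth in $K$. The growth stops when enough units are randomized.

**Proposition 5.3.** For any $V$, if $(1-\kappa)^3B^2<4\kappa$, then for all $K$,

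$$\mathcal E^R(K,\kappa)\le2+\frac{24B}{4\kappa-(1-\kappa)^3B^2}.$$

All these upper bounds also hold for each individual PEHE.

We now ask whether another estimator could keep the variance of the R-learner without its bias. Suppose that $Y=\mu_T(X)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,1)$, and let

$$v(r)=\sup\big\{\|h_1-h_0\|^2/Q(h):\ h\in V^N,\ Q(h)>0\big\}.$$

When $\delta=0$ and the nuisance components are exact, $v(r)/n$ is the largest eigenvalue of the asymptotic covariance of the R-learner's coefficients for $\tau_1$.

Call $(A,M)$ *attainable at overlap $\kappa$* if, for all $K$, $n$ and $r\in\mathcal R(K,\kappa)$, some estimator satisfies

$$\mathbb E\|\hat\tau_1-\tau_1\|^2\le A\,\frac{v(r)}n+M^2\delta(\mu)^2\qquad\text{whenever }\|\mu\|_\infty\le1. \tag{3}$$

The estimator may be nonlinear and may use $r$ and $\mathbb P_X$. Let $A^*(\kappa,M)$ be the infimum of the values $A$ for which $(A,M)$ is attainable.

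**Theorem 5.4.** Under Assumptions 3.1–3.3, there is a constant $M_0$ such that, for all $M\ge M_0$ and $\kappa\in(0,1]$,

$$A^*(\kappa,M)\asymp\begin{cases}1+\dfrac1{\kappa M^2}&\text{if $V$ is a partition model,}\\[3mm]1+\dfrac1{\kappa\log^2M}&\text{otherwise.}\end{cases}$$

**Sketch of the proofs.** The upper bounds come from testing the normal equations, or the definition of $v(r)$, against nonlinear functions of the coefficients. For the main lower bounds, a model that is not a partition model has three or more linearly dependent feature vectors. Comparisons made near these vectors force the fitted effects along a chain of treatments to follow a Fibonacci-type recursion. Up to summable losses, the randomized units damp this recursion by only a factor $1-O(\sqrt\kappa)$ per step.

**Remark 5.5** (Nuisance errors). The same factor appears when the model is correct. Take $\mu=0$ and any family $e$ with $\|e\|_\infty\le1$, and put $\xi_t=(e_t-\sum_sr_se_s)/2$. In (1), replace $m=0$ by the constant $\eta$ and $r_t$ by $r_t(1+\eta\xi_t)$. Up to a constant, the loss becomes $Q(g)+\eta^2\mathbb E(\sum_sr_s\xi_sg_s-1)^2$. For a fixed design and $\eta\to0$, its normal equations are $Q(g,h)=\eta^2Q(e,h)/2+O(\eta^4)$. The bias is of second order, as Neyman orthogonality promises. By Lemma A.1, however, its coefficient can be of order $\mathcal E^R$ whenever $\mathcal E^R$ is large.

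**Remark 5.6** (Very weak overlap). Some lower limit on $r_{\min}$ is needed in Theorem 5.1. If $V$ has an integer-valued basis, the error solves a weighted least squares problem with integer rows of bounded norm and bounded responses. Its solution is a convex combination of solutions of nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Cramer's rule and Hadamard's inequality then give $\mathcal E^R\le e^{CK}$. Thus $\sup_\kappa\mathcal E^R=e^{\Theta(K)}$ for such a model, unless it is a partition model, where the order is $K$.

### 5.1 General comments and insights

**About Theorem 5.1.** Inequality (2) alone gives $\mathcal E^R\le Cr_{\min}^{-1/2}$. In the range of the theorem, this simple bound has the right order exactly when $\kappa\log^2K$ is bounded. In the worst designs, all outcome means lie in $[-1,1]$, and a CATE that is identically zero is estimated by a function as large as the lower bound.

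The error is concentrated on few levels. Its root mean square over all pairs of levels is $O(\kappa^{-1/2})$, by (4) below. The mPEHE inherits the full error when the baseline is one of these levels.

**About Theorem 5.4.** Since $v(r)\ge N$, inverse propensity weighting satisfies (3) with $M=2$ and $A=4p/\kappa$. Outside partition models, tolerating an amplification $M$ improves this guarantee by only $\log^2M$. A variance within a constant factor of the R-learner's requires $M=e^{\Theta(1/\sqrt\kappa)}$. For partition models it requires only $M\asymp1/\sqrt\kappa$.

*Table 1. Worst-case limiting error per unit of misspecification, for small fixed $\kappa$ and large $K$.*

| Meta-learner | Partition model | Any other model |
|---|---|---|
| M-, DR-, X-learners | at most $2$ | at most $2$ |
| Binary R-learner on $\{0,k\}$ | at most $2/\sqrt\kappa$ | at most $2/\sqrt\kappa$ |
| Generalized R-learner | order $1/\kappa$ | $K^{1/2-\Theta(\sqrt\kappa)}$ |

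### 5.2 Practical recommendations

- With many treatments and weak overlap, adding a slope to a constant-effects R-learner can make it much less stable. Piecewise constant models are the safer way to use indirect comparisons.
- Enough randomization removes the dependence on $K$. For a linear model in one uniform covariate, $B=2$, and Proposition 5.3 applies when $\kappa\ge0.32$. This covers the linear experiment of Acharki et al. (2023).
- A large gap between the joint fit and a two-level fit of the same contrast is a warning, since the bias of the latter does not grow with $K$.

## 6. A worked example

Let $z\in\{-1,0,1\}$ be one of the covariates and let $V$ consist of the linear functions of $z$. There are 14 treatments, labelled $j^+$ and $j^-$ for $j=1,\dots,7$. Strata of equal size each randomize two treatments at a single value of $z$:

- Two strata, at different values of $z$, compare $1^+$ with $1^-$. There $\mu_{1^\pm}=\pm1$. Everywhere else, all outcome means are zero.
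- For $j\ge2$, treatment $j^\pm$ is compared with $(j-1)^\pm$ at one value of $z$ ("same") and with $(j-1)^\mp$ at another ("opposite").

Single-treatment strata restore balance. The lines $g_{j^\pm}=\pm g_j$ of Table 2 fit every comparison exactly. Up to a common shift they are the only ones that do, since two values determine a line.

*Table 2. The limit of the R-learner as $\kappa\to0$.*

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| same at $z=$ | | 1 | 0 | −1 | 1 | 0 | −1 |
| opposite at $z=$ | | 0 | −1 | 1 | 0 | −1 | 1 |
| $g_j(-1)$ | 1 | −3 | 3 | 3 | −13 | 13 | 13 |
| $g_j(0)$ | 1 | −1 | −1 | 4 | −4 | −4 | 17 |
| $g_j(1)$ | 1 | 1 | −5 | 5 | 5 | −21 | 21 |

The true contrast between $7^+$ and $7^-$ is zero, and the R-learner returns $34+8z$. With constant effects, the two kinds of comparison cancel and it returns zero.

## 7. Conclusion

Piecewise constant models are the only linear models for which the generalized R-learner is stable, uniformly in the number of treatments, at every level of overlap. For all other models, every estimator pays an exponentially larger price for the efficiency of indirect comparisons.

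These results concern the worst case over designs, with no smoothness imposed on the GPS. We have not determined the exact constant in the exponent of Theorem 5.1. The estimator attaining Theorem 5.4 uses the design, and a version with an estimated GPS remains open.

# Appendix

- Appendix A proves Proposition 4.1, reduces the problem and explains how designs are built.
- Appendix B proves the upper bound of Theorem 5.1 and Proposition 5.3.
- Appendix C proves the lower bound of Theorem 5.1.
- Appendices D and E prove Theorems 5.2 and 5.4.

## A. Preliminaries

### A.1 Proof of Proposition 4.1

The residual in (1) is the sum of the orthogonal terms $Y-\mu_T$ and $(\mu-g)_T-\mathbb E[(\mu-g)_T\mid X]$. This gives the first claim. Next,

$$\mathrm{Var}(h_T\mid X)=\min_y\sum_tr_t(h_t-y)^2\ge r_{\min}\sum_t(h_t-\bar h)^2,$$

which gives the lower bound in (2). The upper bound follows by taking $y=0$. So $Q$ is positive definite on $\{h\in V^N:h_0=0\}$. Convergence follows from the law of large numbers applied to the normal equations. ∎

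### A.2 Stratified designs

Let $w_s\ge0$ be finitely many functions with sum 1. Since $\mathbb P_X$ has no atoms, the theorem of Dvoretzky, Wald and Wolfowitz (1951) gives a measurable partition $(D_s)$ with

$$\mathbb E[\mathbf 1_{D_s}ff^\top]=\mathbb E[w_sff^\top]\quad\text{for all }s.$$

We call $D_s$ the *stratum of weight $w_s$*. Its mass is $\mathbb Ew_s$. We take $q$ constant on each stratum and set $r=\kappa/N+(1-\kappa)q$. If a family $h$ agrees on each stratum with an element of $V^N$, then $Q(h)$ can be computed with $w_s$ in place of $\mathbf 1_{D_s}$.

We arrange the levels in disjoint *groups*. A *link* between two groups is a stratum on which $q$ gives probability $1/2$ to each group, uniformly within it.

Suppose that the weights of the links sum to at most 1, and that the links give each group $G$ a total $q$-probability at most $|G|/N$. Collect the unused levels in one more group. Split the remaining weight into one stratum per group, in proportion to the probability that the group still lacks, and let $q$ be uniform on that group there. Then $\mathbb Eq_t=1/N$, so $r\in\mathcal R(K,\kappa)$. It therefore suffices to specify groups and links.

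### A.3 Reduction

For a bounded family $e$, let $g=g[e]$ be the unique minimizer of $Q(g-e)$ over $g\in V^N$ with $\bar g=0$. Put $a_t=\|g_t\|$, so that $|g_t|\le Ba_t$. If $\|e\|_\infty\le1$, then $Q(g)\le Q(e)\le1$. With (2), this gives

$$Q(g-e,h)=0\quad\text{for all }h\in V^N,\qquad\mathbb Ea_T^2\le1/\kappa. \tag{4}$$

Let $\Gamma$ be the supremum of $\max_ta_t$ over $r\in\mathcal R(K,\kappa)$ and $\|e\|_\infty\le1$.

**Lemma A.1.** If $\delta(\mu)\le1$, then every $\mathrm{PEHE}(\tau^R_k)$ is at most $2\Gamma+2$. Moreover, $\mathcal E^R\ge\max(1,\Gamma-2)$. Hence $\mathcal E^R\asymp1+\Gamma$.

*Proof.* If $\mu=b+h+e$ with $h\in V^N$, then $\tau_k^R-\tau_k=(g_k-g_0)-(e_k-e_0)$, where $g=g[e]$. This gives the upper bound.

Now take $\mu=e$ and relabel the levels so that $a_0$ is the largest. Since $\bar g=0$, we have $K^{-1}\sum_k\|g_k-g_0\|^2\ge a_0^2$. So $\mathcal E^R\ge\Gamma-2$.

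Finally, take $r_t=1/N$. Let $e_0=\pm1$ on two strata of weight $1/2$, and $e_t=0$ for $t\ne0$. Then $e_0$ is orthogonal to $V$, so $g=0$ and the mPEHE is 1. ∎

## B. Upper bounds for an arbitrary model

### B.1 Upper bound of Theorem 5.1

**Step 0. Set-up.** Let $g=g[e]$ with $\|e\|_\infty\le1$. Put

$$\epsilon=\frac{\sqrt\kappa}{3B},\qquad u_t=a_t^\epsilon g_t,\qquad h_t=a_t^{2\epsilon}g_t,\qquad W=\mathbb Ea_T^{2+2\epsilon}.$$

**Step 1. A pointwise inequality.** Let $a_s\ge a_t$. For $\rho\in[0,1]$, we have $1-\rho^\epsilon\le\epsilon\log(1/\rho)$, $\rho\log(1/\rho)\le1$ and $\rho\log^2(1/\rho)\le1$. With $\rho=a_t/a_s$, these give

$$(g_s-g_t)(h_s-h_t)=(u_s-u_t)^2-(a_s^\epsilon-a_t^\epsilon)^2g_sg_t\ge(u_s-u_t)^2-\epsilon^2B^2a_s^{2+2\epsilon},$$

$$|h_s-h_t|=\big|a_s^\epsilon(u_s-u_t)+(a_s^\epsilon-a_t^\epsilon)u_t\big|\le a_s^\epsilon\big(|u_s-u_t|+\epsilon Ba_s^{1+\epsilon}\big).$$

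The second line implies $2|h_s-h_t|\le\frac12(u_s-u_t)^2+3a_s^{2\epsilon}+\epsilon^2B^2a_s^{2+2\epsilon}$. Put $d=g-e$. Since $|e_s-e_t|\le2$,

$$(d_s-d_t)(h_s-h_t)\ge\tfrac12(u_s-u_t)^2-3a_s^{2\epsilon}-2\epsilon^2B^2a_s^{2+2\epsilon}.$$

**Step 2. Obtaining the bound.** Average this inequality over $\{s,t\}=\{T,T'\}$, and bound each maximum by a sum. By (4) and Jensen's inequality,

$$Q(u)\le6\kappa^{-\epsilon}+4\epsilon^2B^2W=6\kappa^{-\epsilon}+\tfrac49\kappa W.$$

Also $\|\bar u\|\le\mathbb Ea_T^{1+\epsilon}\le\kappa^{-(1+\epsilon)/2}$, so (2) gives $Q(u)\ge\kappa W-\kappa^{-\epsilon}$. Therefore $W\le13\kappa^{-1-\epsilon}$. As $T$ is uniform,

$$\max_ta_t\le(13N)^{1/(2+2\epsilon)}\kappa^{-1/2}\le4\,r_{\min}^{-1/2}N^{-\sqrt\kappa/(8B)},$$

where we used $\epsilon\le1/3$. The right side is at least 4, and Lemma A.1 concludes. ∎

### B.2 Proof of Proposition 5.3

Let $t$ maximize $a_t$. Put $a=a_t$, $y^2=N\,\mathbb E[q_tg_t^2]$ and $\gamma=\sum_sr_sg_s$. Since $\bar g=0$, we have $\gamma=(1-\kappa)\sum_sq_sg_s$, so $|\gamma|\le(1-\kappa)Ba$. Also $\|\gamma\|^2\le\mathbb Eg_T^2\le B^2/\kappa$.

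Apply (4) to the family equal to $g_t$ at level $t$ and to zero elsewhere:

$$\kappa a^2+(1-\kappa)y^2=N\,\mathbb E\Big[r_tg_t\Big(\gamma+e_t-\sum_sr_se_s\Big)\Big]\le Ba+(1-\kappa)^2Bay+2Ba.$$

Maximizing over $y$ gives $\kappa a^2\le3Ba+(1-\kappa)^3B^2a^2/4$. Lemma A.1 concludes. ∎

## C. Lower bound of Theorem 5.1

**Step 0. Set-up.** Let $\nu$ be the law of $f(X)$. For $\nu$-almost every $z$, the ratio $\eta^p/\nu\{z':|z'-z|\le\eta\}$ has a finite limit as $\eta\to0$ (Mattila, 1995, Theorem 2.12). Such points span $\mathbb R^p$, and there are more than $p$ of them because $V$ is not a partition model. Fix $p+1$ distinct ones that span $\mathbb R^p$. For $\eta\le1$, the ball of radius $\eta$ around each has $\nu$-mass at least $c\eta^p$.

Up to scaling, these points satisfy a unique linear relation. Write it as $\sum_{i\in\mathbb Z/J\mathbb Z}c_iz_i=0$, with all $c_i\ne0$. The points are distinct and have first coordinate 1, so $J\ge3$.

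Let $U_j$ be the $p\times p$ matrix whose rows are $c_{j-1}z_{j-1},\dots,c_{j-J+1}z_{j-J+1}$, followed by the points outside the relation. It is invertible and periodic in $j$. Denote by $\zeta_{j,i}$ the point used in row $i$. With $S=\mathrm{diag}(-1,1,\dots,1)$, the relation gives

$$SU_j=FU_{j-1},\qquad Fy=(y_1+\dots+y_{J-1},\ y_1,\dots,y_{J-2},\ y_J,\dots,y_p). \tag{5}$$

The first $(J-1)\times(J-1)$ block of $F$ is nonnegative and primitive. Its Perron root $\lambda$ solves $\sum_{i=1}^{J-1}\lambda^{-i}=1$, so $\lambda\ge(1+\sqrt5)/2$. Thus $G=F/\lambda$ has the simple eigenvalue 1, with an eigenvector $u^*$, and its other eigenvalues have modulus below 1.

We measure the vectors $u$ and $\Delta$ below in a Euclidean norm for which $u^*$ is orthogonal to the complementary invariant subspace, and $G$ has norm $\vartheta<1$ on that subspace. In particular, $G$ has norm 1.

**Step 1. The design.** Let $\kappa\le1/2$ and $1\le L\le N/4$. Let $\omega$ be a small constant, and take numbers $0<s_j\le\omega j^2$ with $s_{j+1}\le4s_j$. In Steps 1–3, constants do not depend on $\omega$. For $j\le L$, put

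$$m_j=s_j\lambda^{-2j},\qquad\eta_j=m_j^{1/(2p)},\qquad n_j=\lceil3pNm_j\rceil.$$

Create groups $(j,+)$ and $(j,-)$ of $n_j$ levels each. Let $w_{j,i}$ be the multiple of $\mathbf 1\{|f(x)-\zeta_{j,i}|\le\eta_j\}$ with mean $m_j$. It is at most $Cm_j\eta_j^{-p}=C\sqrt{m_j}$. For each $i\le p$, create:

- at stage 1, a link of weight $w_{1,i}$ between $(1,+)$ and $(1,-)$;
- at stage $j\ge2$, for each sign $\sigma$, a link of weight $w_{j,i}$ between $(j,\sigma)$ and $(j-1,S_{ii}\sigma)$.

For small $\omega$, the weights sum to at most 1, and the groups use at most $2L+6pN\sum_jm_j\le N$ levels. The links give group $(j,\sigma)$ a probability at most $3pm_j\le n_j/N$. So Appendix A.2 yields a design.

Given $u_0\in\mathbb R^p$, put $\beta^*=U_1^{-1}Fu_0$. Let $e_t=\pm f^\top\beta^*$ on the stage 1 links for $t\in(1,\pm)$, and let $e_t=0$ in all other cases. Scale $u^*$ so that $\|e\|_\infty\le1$ when $u_0=u^*$.

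**Step 2. Reduction to a chain.** The function $g\mapsto Q(g-e)$ on $V^N$ is invariant under permutations within groups. It is also invariant under exchanging each $(j,+)$ with $(j,-)$ and changing the sign of $g$. By uniqueness, $g[e]$ is *symmetric*: it equals $\pm f^\top\beta_j$ on $(j,\pm)$ and vanishes on the unused levels.

Parametrize symmetric families by $u_j=\lambda^{-j}U_j\beta_j$. For such a family, $d=g-e$ has $\bar d=0$. The variance formula for a mixture gives

$$Q(d)=r_{\min}\sum_t\|d_t\|^2+\kappa(1-\kappa)\,\mathbb E\Big(\sum_tq_td_t\Big)^2+(1-\kappa)\,\mathbb E\,\mathrm{Var}_q(d). \tag{6}$$

Assign to stage $j$ the part of the first term with $t\in(j,\pm)$. Also assign to it the parts of the other two terms coming from the stage $j$ links and from the single-group strata of $(j,\pm)$. Then

$$Q(d)=\sum_{j=1}^LQ_j(u_{j-1},u_j),$$

where each $Q_j$ is a nonnegative quadratic form on $\mathbb R^{2p}$. With $\pi_j=\kappa s_j+r_{\min}\lambda^{2j}+\eta_j^2s_j$, we claim that

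$$Q_j(u,Gu)\le C\pi_j|u|^2,\qquad c\,s_j|\Delta|^2\le Q_j(0,\Delta)\le C(s_j+\pi_j)|\Delta|^2. \tag{7}$$

Indeed, $n_j/N\le3pm_j+1/N$. So the first two terms of (6) contribute at most $C(\kappa s_j+r_{\min}\lambda^{2j})(|u_{j-1}|^2+|u_j|^2)$.

The third term vanishes off the links. On a link, $\mathrm{Var}_q(d)$ is a quarter of the squared gap between the two groups. This gap is $\pm f^\top(\beta_j-S_{ii}\beta_{j-1})$ for $j\ge2$, and $2f^\top(\beta_1-\beta^*)$ for $j=1$. By (5), its value at $f=\zeta_{j,i}$ is a fixed nonzero multiple of the $i$-th coordinate of $\lambda^j(u_j-Gu_{j-1})$. On the support of $w_{j,i}$, it differs from that value by at most $C\eta_j\lambda^j(|u_{j-1}|+|u_j|)$. Since $m_j\lambda^{2j}=s_j$ and $\eta_j$ is small, (7) follows.

The first term of (6) also shows that

$$Q_j(u_{j-1},u_j)\ge c\,\kappa s_j|u_j|^2\qquad\text{when }u_0=0. \tag{8}$$

**Step 3. The minimizer nearly follows the recursion.** We may assume $\sqrt\kappa\le\omega$. Otherwise the theorem follows from $\mathcal E^R\ge1$, once the constant in its exponent is at least $1/(2\omega)$.

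Let $L$ be the largest integer with $r_{\min}\lambda^{2L}\le\omega^2$. If $L<1$, then $r_{\min}^{-1/2}\le\lambda/\omega$ and the theorem again follows. The condition $r_{\min}\ge e^{-K/5}$ gives $L\le K/(10\log\lambda)\le N/4$. Choose

$$s_j=\omega\min\{j^2,\ \omega/\sqrt\kappa\}\ge\omega,\qquad u_0=u^*.$$

Let $R_j(u)$ be the minimum of $\sum_{i>j}Q_i$ given $u_j=u$. It is a nonnegative quadratic form. To bound it, try $u_i=(1-\sqrt\kappa)Gu_{i-1}$. By (7), $Q_i\le C\pi_i|u_{i-1}|^2$ along this sequence, so

$$R_j(u)\le C\Big(\sqrt\kappa\max_is_i+r_{\min}\lambda^{2L}+\sum_i\eta_i^2s_i\Big)|u|^2\le C\omega^{1+1/p}|u|^2.$$

Now let $(u_j)$ correspond to $g[e]$, and put $\Delta_j=u_j-Gu_{j-1}$. The vector $u_j$ minimizes $Q_j(u_{j-1},\cdot)+R_j(\cdot)$. Differentiate in the direction $\Delta_j$ and apply the Cauchy–Schwarz inequality:

$$Q_j(0,\Delta_j)\le\sqrt{Q_j(u_{j-1},Gu_{j-1})\,Q_j(0,\Delta_j)}+C\omega^{1+1/p}|u_{j-1}||\Delta_j|.$$

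By (7), $|\Delta_j|\le\gamma_j|u_{j-1}|$, where

$$\gamma_j=C\Big(\sqrt{\frac{\pi_j}{s_j}}+\frac{\omega^{1+1/p}}{s_j}\Big)\le C\Big(\sqrt\kappa+\sqrt\omega\,\lambda^{j-L}+\eta_j+\frac{\omega^{1/p}}{j^2}+\omega^{1/p}\frac{\sqrt\kappa}\omega\Big).$$

Every term on the right is at most $C\omega^{1/(2p)}$.

**Step 4. Obtaining the bound.** Fix $\omega$ so small that $\gamma_j\le(1-\vartheta)/4$ for all $j$. The last display gives $\sum_j\gamma_j\le C(1+L\sqrt\kappa)$.

Write $u_j=\alpha_ju^*/|u^*|+u_j^\perp$. If $|u_{j-1}^\perp|\le\alpha_{j-1}$, then

$$\alpha_j\ge(1-2\gamma_j)\alpha_{j-1},\qquad|u_j^\perp|\le(\vartheta+2\gamma_j)\alpha_{j-1}\le\alpha_j.$$

As $u_0^\perp=0$, induction gives $\alpha_L\ge|u^*|\exp(-4\sum_j\gamma_j)$. Hence

$$\Gamma\ge|\beta_L|\ge c\lambda^Le^{-CL\sqrt\kappa}.$$

Finally, $\lambda^L\ge c\,r_{\min}^{-1/2}$, $L\le C\log(N/\kappa)$ and $\sqrt\kappa\log(1/\kappa)\le1$. So $\Gamma\ge c\,r_{\min}^{-1/2}K^{-C\sqrt\kappa}$, and Lemma A.1 concludes. ∎

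## D. Proof of Theorem 5.2

**Step 0. Set-up.** The loss separates over the cells of the partition. In Steps 1 and 2, fix one cell and condition on it. The $g_t$ are then numbers with sum zero. The cell has mass at least $B^{-2}$, so the conditional probabilities $\rho_t=\mathbb P(T=t)$ and $w_{st}=\mathbb P(T=s,T'=t)$ satisfy

$$\rho_t\le B^2/N,\qquad w_{st}\ge r_{\min}\max(\rho_s,\rho_t).$$

**Step 1. The bound $1/\kappa$.** The normal equation for level $t$ gives $|\sum_sw_{st}(g_t-g_s)|\le2\rho_t$. If $g_t$ is the largest value, the sum is at least $\kappa\rho_tg_t$. The smallest value is treated in the same way, so $|g_t|\le2/\kappa$ for all $t$.

**Step 2. The other two upper bounds.** Fix levels $k\ne l$. Let $\phi\in\mathbb R^N$ satisfy $Q(\phi,h)=h_k-h_l$ for all $h\in\mathbb R^N$, and shift it so that 0 is a median of $\phi_T$. Then

$$|g_k-g_l|=|Q(\phi,e)|\le2\ell,\qquad\ell=\sum_{s<t}w_{st}|\phi_s-\phi_t|.$$

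Taking $h=\mathbf 1\{\phi>\theta\}$ shows that, for every $\theta$,

$$\sum_{\phi_s>\theta\ge\phi_t}w_{st}(\phi_s-\phi_t)\le1. \tag{9}$$

Use (9) with $\theta$ equal to $\phi_s$ and just below it. The pairs containing any given level $s$ then contribute at most 2 to $\ell$. In particular $\ell\le N$.

At $\theta=0$, (9) gives $\sum_s(\phi_s)_+\le2/r_{\min}$. The same holds for $-\phi$, so $\sum_s|\phi_s|\le4N/\kappa$. Thus at most $4/\sqrt\kappa$ levels have $|\phi_s|>N/\sqrt\kappa$, and the pairs containing them contribute at most $8/\sqrt\kappa$.

Let $\sum'$ denote the sum over the remaining pairs. Take $h=\Psi(\phi)$, where $\Psi(0)=0$ and $\Psi'(y)=\mathbf 1\{|y|\le N/\sqrt\kappa\}/(\kappa^{-1}+|y|)$. Since $\Psi$ is nondecreasing,

$$\sum{}'\ w_{st}\frac{(\phi_s-\phi_t)^2}{\kappa^{-1}+|\phi_s|+|\phi_t|}\le Q(\phi,h)\le2\log(1+N\sqrt\kappa).$$

Moreover,

$$\sum{}'\ w_{st}(\kappa^{-1}+|\phi_s|+|\phi_t|)\le\kappa^{-1}+\sum_s\rho_s|\phi_s|\le(1+4B^2)/\kappa.$$

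The Cauchy–Schwarz inequality gives $\ell\le C\sqrt{\log(2+K\sqrt\kappa)/\kappa}$. With Lemma A.1, this proves the upper bound.

**Step 3. The lower bound.** We may assume $\kappa\le1/2$. Let $D,H\ge1$ be integers with $\kappa D^2H\le1$ and $D2^H\le N$, and put $L=DH$.

The *path design* has groups $j=1,\dots,L$ of sizes $n_j=2^{\lfloor(j-1)/D\rfloor}$. For $j<L$, a link of constant weight $n_j/N$ joins groups $j$ and $j+1$. On that link let $e_t=1$ for $t$ in group $j$, and let $e_t=0$ otherwise. All weights are constant, so the loss separates over the basis functions and only intercepts are nonzero. By symmetry, $g[e]$ equals a number $y_j$ on group $j$.

Let $I_j$ be the union of the first $j$ groups, so that $|I_j|\le2Dn_j$. With $d=g-e$, (4) gives

$$\mathbb E\big[(d_T-d_{T'})\mathbf 1\{T\in I_j,\ T'\notin I_j\}\big]=0.$$

View each of $T,T'$ as drawn uniformly with probability $\kappa$, and from $q$ otherwise. The case where both come from $q$ contributes $(1-\kappa)^2n_j(y_j-y_{j+1}-1)/(4N)$. The other cases contribute at most $2\kappa|I_j|(2\Gamma+1)/N$ in absolute value. So

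$$|y_j-y_{j+1}-1|\le64\kappa D(2\Gamma+1).$$

Summing over $j$ and using $\kappa DL\le1$ gives $L\le130(1+\Gamma)$.

If $N\sqrt\kappa\le2$, take $H=1$ and $D=\lfloor N/2\rfloor$. Otherwise take $H=\lfloor\min\{1/\kappa,\log_2(N\sqrt\kappa)\}\rfloor$ and $D=\lfloor(\kappa H)^{-1/2}\rfloor$, so that $L\ge\frac12\sqrt{H/\kappa}$. In both cases $L$ is at least a constant times the claimed rate. ∎

## E. Proof of Theorem 5.4

### E.1 Upper bounds

**Step 1. A deterministic inequality.** Let $\theta\ge4$ and $v=v(r)$. We show that, for all $g\in V^N$ and bounded $e$,

$$\|g_1-g_0\|\le\sqrt{A'v\,Q(g-e)}+M'\|e\|_\infty, \tag{10}$$

with

$$(A',M')=\Big(2+\frac{72B^2}{\kappa\log^2\theta},\ 2\theta^2\Big)\ \text{for any model},\qquad(A',M')=\Big(2+\frac{32}{\kappa\theta^2},\ 2B\theta\Big)\ \text{for partition models}.$$

The case $e=0$ is the definition of $v$. So assume $\|e\|_\infty=1$ and $\bar g=0$. Put $d=g-e$ and $a_t=\|g_t\|$. By (2), $Q(d)\ge\kappa\,\mathbb E(a_T-2)_+^2$, so

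$$\mathbb E\big[a_T^2\mathbf 1\{a_T>\theta\}\big]\le4Q(d)/\kappa. \tag{11}$$

For a general model, let $h_t=\chi(a_t)g_t$, where $\chi(a)=\min\{1,\log_+(a/\theta)/\log\theta\}$. Then $\|h_t-g_t\|\le\theta^2$. Let $a_s\ge a_t$. If $a_s\le\theta$, then $h_s=h_t=0$. Otherwise

$$|h_s-h_t|\le|g_s-g_t|+\frac{Ba_t\log(a_s/a_t)}{\log\theta}\le|d_s-d_t|+\frac{3Ba_s}{\log\theta}.$$

For a partition model, let $h_t=\mathrm{sign}(g_t)(|g_t|-B\theta)_+$, which belongs to $V$. Then $\|h_t-g_t\|\le B\theta$. Again $h_s=h_t=0$ if $a_t\le a_s\le\theta$, and otherwise $|h_s-h_t|\le|d_s-d_t|+2a_s/\theta$.

In both cases, squaring and using (11) gives $Q(h)\le A'Q(d)$. Since $\|h_1-h_0\|^2\le vQ(h)$, (10) follows.

**Step 2. The estimator.** By overlap, $L^2(X,T)$ can be identified with the space of square integrable families. Consider on it the seminorm

$$\mathfrak p(h)=\inf_{e\text{ bounded}}\Big\{\sqrt{A'v\,Q(h-e)}+M'\|e\|_\infty\Big\}.$$

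By (10), the functional $g\mapsto\langle f_j,g_1-g_0\rangle$ on $V^N$ is dominated by $\mathfrak p$. The Hahn–Banach theorem extends it under the same bound. By (2), the extension has the form $h\mapsto\mathbb E[\psi_j(X,T)h_T]$, with $\mathbb E\psi_j^2\le A'v$. Since $\mathfrak p\le M'\|\cdot\|_\infty$, we have $\mathbb E|\psi_j|\le M'$. Since $\mathfrak p$ vanishes on functions of $X$ alone, $\mathbb E[\psi_j\mid X]=0$. Define

$$\hat\tau_1=\sum_{j=0}^{p-1}\Big(\frac1n\sum_{i=1}^n\psi_j(X_i,T_i)Y_i\Big)f_j.$$

If $\mu=b+h+e$ with $h\in V^N$, the bias is $\sum_j\mathbb E[\psi_je_T]f_j-(e_1-e_0)$. Its norm is at most $(\sqrt pM'+2)\|e\|_\infty$. As $\mathbb E[Y^2\mid X,T]\le2$, the variance is at most $2pA'v/n$. Choosing $\theta$ so that $\sqrt pM'+2=M$ proves both upper bounds. ∎

### E.2 Lower bounds

**Step 1. A two-point inequality.** Suppose that $(A,M)$ is attainable. Fix a design, $g\in V^N$ and a bounded $e$ such that $d=g-e$ has $Q(d)>0$. Put $b=\sum_sr_sd_s$ and $\alpha^2=1/(nQ(d))$. Compare

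$$\mu=\alpha e\qquad\text{and}\qquad\mu'=\alpha(g-b).$$

For large $n$, both are bounded by 1. Also $\delta(\mu)\le\alpha\|e\|_\infty$ and $\delta(\mu')=0$.

The Kullback–Leibler divergence between the two samples is $n\alpha^2Q(d)/2=1/2$, so their total variation distance is at most $1/2$. The two risks therefore sum to at least $\alpha^2\|d_1-d_0\|^2/4$. By (3),

$$\|d_1-d_0\|^2\le8A\,v(r)\,Q(d)+4M^2\|e\|_\infty^2. \tag{12}$$

Taking $e=0$ gives $A\ge1/8$. We may thus assume $\kappa\le1/2$.

**Step 2. Partition models.** Use the path design and the family $e$ of Appendix D, with $L=N=\lceil4M\rceil$ groups of one level each. Its two ends are the levels 0 and 1. Let $g=-j$ on group $j$.

Then $d_T=d_{T'}$ whenever both levels are drawn from $q$, and $|d_T-d_{T'}|\le L$ always. So $Q(d)\le\kappa L^2$.

For $h\in V^N$, each link contributes to $Q(h)$ at least $1/(16L)$ times the squared norm of the corresponding increment. The Cauchy–Schwarz inequality gives $v(r)\le16L^2$.

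Finally, $\|d_1-d_0\|\ge L-2\ge3M$ for $M\ge2$. Now (12) gives $5M^2\le128A\kappa L^4$, that is, $A\ge c/(\kappa M^2)$.

**Step 3. Other models.** Fix $L\ge2$. Use Steps 0–2 of Appendix C with $s_j=s$ for all $j$ and $N=\lfloor1/(3pm_L)\rfloor$. Take $s\le\omega$ so small that $N\ge4L$ and $\eta_j^2\le\kappa$ for all $j$. Then $n_L=1$ and $\pi_j\le C\kappa s$. Label $(L,+)$ as level 1 and $(L,-)$ as level 0.

Let $g$ be the symmetric family with $u_j=u^*$ for all $j$, and let $e$ correspond to $u_0=u^*$. By (7),

$$Q(d)\le C\kappa sL,\qquad\|d_1-d_0\|=2|\beta_L|\ge c\lambda^L.$$

It remains to bound $v(r)$. Averaging $h\in V^N$ over the symmetries of the design preserves $h_1-h_0$ and does not increase $Q(h)$. So we may take $h$ symmetric, with parameters $(u_j)$ and $u_0=0$. Put $\Delta_j=u_j-Gu_{j-1}$. By (7),

$$c\,s|\Delta_j|^2\le2Q_j(u_{j-1},u_j)+C\kappa s|u_{j-1}|^2.$$

Summing and using (8) gives $s\sum_j|\Delta_j|^2\le CQ(h)$. Since $G$ has norm 1, $|u_L|\le\sum_j|\Delta_j|$. Hence $v(r)\le C\lambda^{2L}L/s$.

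Inequality (12) becomes

$$c\lambda^{2L}\le CA\kappa L^2\lambda^{2L}+4M^2.$$

Choose the smallest $L\ge2$ with $c\lambda^{2L}\ge8M^2$. Then $L\le C\log M$, and $A\ge c/(\kappa\log^2M)$. ∎
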